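# A CONVERSE TO RUPPERT'S CONSISTENCY THEOREM FOR THE MULTIVARIATE ROBBINS-MONRO PROBLEM

Claude

*Autonomous unpublished manuscript*

Let $f$ map $\mathbb R^k$ to $\mathbb R^k$ and have a single root $\theta$. Ruppert (1985) showed that $\theta$ can be estimated recursively when, roughly, $\|f\|^2$ has no other critical point. We ask whether a different recursion could succeed for all of these functions and also for some with false minima. The mean step is taken to be a fixed, locally Lipschitz function of the current point, of finitely many derivatives of $f$ there, and possibly of a bounded memory. Its differential equation is assumed to converge to $\theta$ from every initial state, for every $f$ in Ruppert's class. If $k\ge4$ and the step is real analytic and has no memory, we prove that it never points uphill for $\|f\|^2$. Every false minimum of every smooth $f$ then captures the recursion with positive probability, under errors of full support. If $k\ge3$, with memory allowed and analyticity dropped, there is a dichotomy. Either every false minimum traps the differential equation from an open set of initial states, or an arbitrarily small persistent bias makes the recursion inconsistent within Ruppert's own class. The case $k=2$ is not treated.

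*Key words and phrases.* Root finding, stochastic approximation, global convergence, descent methods, impossibility theorem.

**1. Introduction.** Let $f$ be an unknown function from $\mathbb R^k$ to $\mathbb R^k$ with a single root $\theta$, and suppose that $f(x)$ can be measured with error at any chosen $x$. Blum's (1954) extension of the Robbins-Monro (1951) process steps in the direction $-f$, and it relies on the positivity of $(x-\theta)^tf(x)$. Ruppert (1985) dispensed with this sign condition by using

$$X_{n+1}=X_n-an^{-1}B_nD_n^tf_n. \tag{1.1}$$

Here $f_n$ and $D_n$ estimate $f$ and its derivative $D$ at $X_n$, and $B_n$ is positive definite. Apart from regularity and behavior at infinity, the hypotheses of his consistency theorem say that

$$D^t(x)f(x)\neq0\quad\text{for all }x\ne\theta. \tag{1.2}$$

The same condition underlies the regularized Newton-Raphson algorithm of Chen, Devraj, Lu, Bušić and Meyn (2020, assumption (A2)).

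Since (1.1) descends $\|f\|^2$, it is clear why it needs (1.2). It is not clear that other recursions do. Ruppert notes that Blum's process can be the better choice when the sign condition holds and (1.2) fails, and one would like a single process with the merits of both. Higher derivatives might reveal a false minimum, or information kept from earlier steps might carry the process past it.

We study this possibility for recursions

$$W_{n+1}=W_n+an^{-1}\{G(jf(X_n),Z_n)+e_n\},\qquad W_n=(X_n,Z_n). \tag{1.3}$$

The jet $jf(x)$ lists $x$ and the derivatives of $f$ at $x$ up to a fixed order, $Z_n$ is a memory, and $e_n$ is the estimation error. No relation between $G$ and $\|f\|^2$ is assumed, and no symmetry.

Our main result is that global convergence on Ruppert's class by itself forces descent. For analytic rules without memory and $k\ge4$, this holds with no further hypothesis (Theorem 3.1). For $k\ge3$, a version holds for Lipschitz rules with bounded memory, provided they tolerate some persistent bias, however small (Theorem 3.2). Ruppert's theorem has such tolerance built in, since it restricts the symmetric gains $B_n$ only through their eigenvalues. For either kind of rule, not even one function with a false minimum can be added to his class while retaining convergence of the differential equation from all initial states.

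The proofs turn the success of a rule against it. A rule that finds every root in the class can be led, by a suitable change of $f$, close to any prescribed noncritical jet with a smaller value of $\|f\|$. If it ever climbs, it can therefore be led back to where the climb began. We then construct one function in Ruppert's class that contains the whole circuit.

The closest earlier results known to us concern universal algorithms. Saari and Simon (1978) determined how much of the Jacobian a price adjustment must use. Saari (1985) excluded universally convergent price iterations based on finitely many derivatives. McMullen (1987) excluded generally convergent rational iterations for polynomials of degree four or more, and Letcher (2021) gave a game on which a wide class of gradient methods fail to converge. Those results produce some problem on which a method fails. Here success on a class that can be solved implies failure on *every* function with a false minimum.

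Several tools are borrowed. The passage from absence of cycles to monotonicity is in the spirit of Conley (1978), whose theory was brought to stochastic approximation by Benaïm (1999). The use of analytic controls that are regular on every interval follows Sontag (1992). Traps for searchers with finite memory in three dimensions go back to Blum and Sakoda (1977).

**2. Notation and assumptions.** Smooth means $C^\infty$, and $a>0$. Fix $r\ge2$; a rule of lower order can be regarded as one of order 2. Let

$$jf(x)=(x,f(x),D(x),D^2f(x),\dots,D^rf(x)).$$

This lies in a finite-dimensional vector space $J$ with elements $j=(x,T_0,\dots,T_r)$, where $T_i$ is a symmetric $i$-linear map into $\mathbb R^k$. We write $y=T_0$ and $D=T_1$, and call $\ell(j)=\|y\|$ the *level* of $j$. The set of *noncritical* jets,

$$A=\{j: D^ty\ne0\},$$

is open, dense and, for $k\ge2$, connected.

Let $\mathscr R$ be the class of smooth $f$ with the following properties: $f$ has one root $\theta$, $D(\theta)$ is nonsingular, (1.2) holds, and outside a compact set $f(x)=M(x-x^*)$ for some scalar $M>0$ and point $x^*$. Every such $f$ satisfies Ruppert's assumptions F1 and F2. Requiring convergence only on this subclass strengthens our results.

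A *false well* of $f$ is a bounded open set $U$ such that

$$0<\min_{\bar U}\|f\|<\min_{\partial U}\|f\|.$$

A small ball about a strict local minimizer of $\|f\|$ that is not a root is an example.

The mean differential equation of (1.3) is

$$\dot w=G(jf(x),z),\qquad w=(x,z)\in\mathbb R^k\times\mathbb R^m. \tag{2.1}$$

The rule will be subject to the following assumptions.

G1. (i) $G=(\Phi,\Psi)$ is a locally Lipschitz map from $J\times\mathbb R^m$ to $\mathbb R^k\times\mathbb R^m$.

(ii) There is a compact domain $Z\subset\mathbb R^m$ with smooth boundary, on which boundary $\Psi(j,\cdot)$ points strictly inward for every $j$. When $m=0$ there is no memory, $Z$ is a point, and $G=\Phi$.

G2. For every $f\in\mathscr R$ and every initial state in $\mathbb R^k\times Z$, the solution of (2.1) exists for all $t\ge0$ and $x(t)\to\theta$.

Let $E_n$ denote expectation given the past before $e_n$ is drawn. The errors will satisfy the following.

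E1. (i) For each bounded set there are constants $K$ and $\beta_n$, with $\sum n^{-1}\beta_n<\infty$, such that $\|E_ne_n\|\le\beta_n$ and $E_n\|e_n\|^2\le K$ whenever $W_n$ is in that set.

(ii) The conditional law of $e_n$ gives positive probability to every nonempty open set.

A *tolerance* is a continuous function $\varepsilon:A\to(0,\infty)$. We call $G$ *fragile* if for every tolerance there are an $f\in\mathscr R$ and a locally Lipschitz bias $b(x,z)$ with two properties.

(a) $b$ has compact support in $\{x\ne\theta\}$, and $\|b(x,z)\|<\varepsilon(jf(x))$ for $x\ne\theta$.

(b) If $b(W_n)$ is added inside the braces in (1.3), then $P(\liminf\|X_n-\theta\|>0)>0$ for every initial state and all errors satisfying E1.

REMARKS ON THE ASSUMPTIONS. G2 is the usual hypothesis of the differential equation method. A periodic solution of (2.1), sampled at the times $\sum_{i<n}a/i$, obeys (1.3) with deterministic errors of order $n^{-1}$. These are allowed by E1 (i). Assumption E1 (ii) serves only to make the starting point irrelevant.

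Nonfragility asks for just one tolerance, which may vanish arbitrarily fast near critical jets and at infinity. Ruppert's direction $\Phi=-D^ty$ and the regularized Newton direction $\Phi=-(cI+D^tD)^{-1}D^ty$, $c>0$, are analytic and satisfy G1 and G2. They remain strictly downhill under any bias smaller than $-y^tD\Phi/\|D^ty\|$. The memory can hold a bounded momentum, a periodic clock, or the running average from which $B_n$ is computed, with the truncation levels held fixed.

**3. Theorems.**

THEOREM 3.1. *Let $k\ge4$ and $m=0$. Assume* G1 *and* G2, *and suppose that $\Phi$ is real analytic on $A$. Then*

$$y^tD\,\Phi(j)\le0\quad\text{for all }j\in J. \tag{3.1}$$

*Thus $\|f\|$ is nonincreasing along* (2.1) *for every smooth $f$.*

THEOREM 3.2. *Let $k\ge3$. Assume* G1 *and* G2, *and suppose that $G$ is not fragile.*

(i) *For each $j\in A$ there is a $z\in Z$ such that, for every smooth $f$ with $jf(x)=j$, the solution of* (2.1) *from $(x,z)$ never has $\|f(x(t))\|>\|f(x)\|$ at a time $t>0$.*

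(ii) *For every false well $U$ of every smooth $f$, there is a nonempty open set of initial states in $U\times Z$ from which $x(t)$ remains in $U$ forever.*

COROLLARY 3.3. *Let $k\ge3$ and $m=0$, and assume* G1, G2 *and* E1.

(i) *Suppose that* (3.1) *holds. Then $\Phi(j)=0$ whenever $D^ty=0$ and $y\ne0$. Moreover, for every false well $U$ of every smooth $f$ and every $X_1$, with positive probability $X_n\in U$ for all large $n$.*

(ii) *Suppose that* (3.1) *fails. Then for each $\delta\in(0,1)$ there are an $f\in\mathscr R$ and a continuous symmetric matrix function $B$, with eigenvalues in $[1-\delta,1+\delta]$, such that*

$$X_{n+1}=X_n+an^{-1}B(X_n)\{\Phi(jf(X_n))+e_n\}$$

*fails with positive probability to converge to $\theta$, for every $X_1$.*

**4. Proofs.** We use the following facts from differential topology (Hirsch, 1976, Chapters 2 and 8).

- The disc theorem: an orientation-preserving germ of a diffeomorphism between two points of a connected open set $\Omega\subset\mathbb R^k$ extends to a diffeomorphism that is the identity outside a compact subset of $\Omega$.
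- Embeddings of the circle are $C^1$ dense among smooth maps into $\mathbb R^k$ if $k\ge3$, and any two are isotopic if $k\ge4$.
- Isotopic embeddings of the circle differ by a diffeomorphism of $\mathbb R^k$ that is the identity outside a compact set.

We also use a device that we call *splicing*. Suppose that $\|f\|=\|F\|>0$ on a neighborhood of a compact set, and that $H_s$ is a smooth homotopy there from $f/\|f\|$ to $F/\|F\|$ in the unit sphere. Let $\chi$ be a cutoff supported in the neighborhood and equal to 1 near the compact set. Then $\|f(x)\|H_{\chi(x)}(x)$ equals $F$ near the compact set and extends by $f$ outside the neighborhood. The norm is unchanged, so membership in $\mathscr R$ is preserved.

LEMMA 4.1. *Let $k\ge2$ and $f\in\mathscr R$, and let $\Omega$ be a connected open set not containing $\theta$. Let $F$ be smooth near $x_0\in\Omega$, with $jF(x_0)\in A$. If $\|F(x_0)\|=\|f(x')\|$ for some $x'\in\Omega$, then some member of $\mathscr R$ equals $F$ near $x_0$ and equals $f$ outside a compact subset of $\Omega$.*

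PROOF. The functions $\|F\|$ and $\|f\|$ have nonzero gradients at $x_0$ and $x'$. As $k\ge2$, each is the first coordinate of a positively oriented chart. Hence $\|f\|\circ\psi=\|F\|$ for an orientation-preserving germ $\psi$ taking $x_0$ to $x'$. Extend $\psi$ by the disc theorem, so that $f\circ\psi\in\mathscr R$. Any two maps from a ball to the sphere are homotopic, so $F$ can be spliced into $f\circ\psi$. □

We call this operation *grafting*. Taking $f(x)=x-\theta$ with $\theta\ne x_0$ shows that every noncritical germ belongs to a member of $\mathscr R$. In particular, if $m=0$, then G2 implies that $\Phi\ne0$ on $A$.

An *exact arc* is a path $(jf(x(t)),z(t))$ in $A\times\mathbb R^m$, over a compact interval of positive length, where $f$ is smooth and $(x,z)$ solves (2.1). Different arcs may use different functions.

LEMMA 4.2. *Let $k\ge2$ and assume* G1 *and* G2. *Let $(j_0,z_0)\in A\times Z$, and let $N\subset A$ be an open set containing a jet $j_1$ with $\ell(j_1)<\ell(j_0)$. Then two consecutive exact arcs lead from $(j_0,z_0)$ into $N\times Z$.*

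PROOF. Let $x_0$ and $x_1$ be the base points of the two jets. Since $N$ is open, we may assume that they differ. Choose $f_1\in\mathscr R$ with $jf_1(x_1)=j_1$, and an open ball $\Omega_1$ about $x_1$ on whose closure $jf_1\in N$. The root of $f_1$ is outside this closure.

Put $f(x)=M(x-x_1)$, with $M$ so large that the ball $C=\{\|f\|\le\ell(j_1)\}$ lies in $\Omega_1$ and omits $x_0$. Graft the Taylor polynomial of $j_0$ into $f$, with $\Omega=\mathbb R^k\setminus C$. By G2, the resulting solution from $(x_0,z_0)$ tends to $x_1$. Stop it when it first reaches $C$. It is then at a point $x_2\in\Omega_1$, at level $\ell(j_1)$, and the function equals $f$ near $x_2$.

Now graft the germ of $f$ at $x_2$ into $f_1$, with $\Omega=\Omega_1$ and $x'=x_1$, and continue the solution with this function. By G2 it reaches $\partial\Omega_1$, where the jet is in $N$. □

LEMMA 4.3. *Let $\Gamma$ be a smooth embedding of the circle in $\mathbb R^k$, and let $F$ be smooth with noncritical jets near $\Gamma$.*

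(i) *If $k\ge4$ and $\|F\|$ is not constant on $\Gamma$, then some $f\in\mathscr R$ equals $F$ near $\Gamma$.*

(ii) *If $k\ge3$, such an $f$ exists after an arbitrarily $C^1$-small change of $\Gamma$.*

PROOF. Put $g=\|F\|$ and $h=g\circ\Gamma$. By moving $\Gamma(t)$ along the flow of $\nabla g/\|\nabla g\|^2$, any $C^1$-small change of $h$ can be realized by a $C^1$-small change of $\Gamma$. Such a change preserves the isotopy class.

We first find an embedding $\Gamma^*$, isotopic to $\Gamma$, with $\|\Gamma^*\|=h$ and $h$ nonconstant. The map

$$\Lambda(u,s)=s\,(u,1)/(1+\|u\|^2)^{1/2}$$

is an orientation-preserving diffeomorphism of $\mathbb R^{k-1}\times(0,\infty)$, and $\|\Lambda(u,s)\|=s$. Let $u(t)$ be a round circle in $\mathbb R^{k-1}$. For $k\ge4$ take $\Gamma^*=\Lambda(u,h)$, after making $h$ nonconstant in case (ii).

For $k=3$ the knot type must be matched. Since $h'$ vanishes at a maximum, a $C^1$-small change makes $h$ constant on a short interval $I$. The curve $(u,h)$ is unknotted and is horizontal on $I$. Tie the oriented knot of $\Gamma$ into it, inside a small ball centered on the horizontal part and missing the rest of the curve. This gives an embedding $(u_1,h+h_1)$, with $h_1\not\equiv0$ supported in the interior of $I$. For $0<\lambda\le1$, the curve $(u_1,h+\lambda h_1)$ is obtained by flattening the ball vertically, so it has the same knot type. Take $\lambda$ small, replace $h$ by $h+\lambda h_1$, and put $\Gamma^*=\Lambda(u_1,h)$.

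Let $\psi$ be a diffeomorphism, equal to the identity outside a compact set, with $\psi\circ\Gamma=\Gamma^*$. The functions $g_0=\|\psi\|$ and $g_1=g$ agree on $\Gamma$ and have nonzero gradients there. We join them by functions with the same two properties.

Let $\nu_0$ and $\nu_1$ be the components of their gradients normal to $\Gamma$. Both are nonzero on the closed set $\{h'=0\}$, which is not the whole circle. They are therefore nonzero on finitely many disjoint closed arcs whose interiors cover that set. The normal spaces have dimension at least 2, so over these arcs $\nu_0$ and $\nu_1$ are homotopic through nonvanishing normal fields. Patch this homotopy to the linear one by a cutoff. The result is a homotopy $\nu_s$ over the whole circle, with $\nu_s\ne0$ wherever $h'=0$. With $\pi(x)$ the nearest point of $\Gamma$, put

$$g_s(x)=(1-s)g_0(x)+sg_1(x)+(x-\pi(x))^t\{\nu_s-(1-s)\nu_0-s\nu_1\}(\pi(x)).$$

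On $\Gamma$ this equals $h$ and has normal gradient $\nu_s$, so its gradient does not vanish there.

We now use Moser's (1965) method. The time-dependent field $-(\partial_sg_s)\nabla g_s/\|\nabla g_s\|^2$ vanishes on $\Gamma$. Cut it off away from $\Gamma$, and let $\phi_s$ be its flow. Differentiation in $s$ shows that $g_s\circ\phi_s=g_0$ near $\Gamma$. Thus $\psi\circ\phi_1^{-1}$ belongs to $\mathscr R$ and has norm $g$ near $\Gamma$.

Since $k\ge3$, the unit sphere is simply connected, and any two maps into it from a thin tube about $\Gamma$ are homotopic. So $F$ can be spliced into $\psi\circ\phi_1^{-1}$. □

For Theorem 3.1 we regard the highest derivative of $f$ as a control. Define on $A$ the vector field

$$V(j)=(\Phi,T_1\Phi,\dots,T_r\Phi,0),\qquad\Phi=\Phi(j),$$

where $T_i\Phi$ denotes insertion of $\Phi$ in one argument of $T_i$. Consider the system

$$\dot j=v(t)V(j)+u(t), \tag{4.1}$$

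in which $v$ is scalar and $u$ has only a $T_r$ component. An exact arc solves (4.1) with $v=1$ and $u=D^{r+1}f\,\Phi$. Let $V_0=V$, and let $V_1,\dots,V_d$ be a basis of the constant fields in the $T_r$ direction.

An *orbit* is the set reachable from one point by the flows of the $V_i$, run in either direction. For analytic fields, the orbits are connected immersed submanifolds, and their tangent spaces are spanned by the fields and their iterated brackets (Nagano, 1966; Sussmann, 1973).

LEMMA 4.4. *Under the hypotheses of Theorem* 3.1, *some orbit is open.*

PROOF. If a constant vector is tangent to the orbits at every point of $A$, then translation along it, within $A$, preserves each orbit and its tangent spaces. This applies to the $T_r$ directions.

Suppose that it applies to the $T_{i+1},\dots,T_r$ directions, where $0\le i<r$. Let $p=(p_x,p_0,\dots,p_i,0,\dots,0)$ annihilate the tangent space at a point. It continues to do so as $T_{i+1},\dots,T_r$ range over all values that keep $j$ in $A$, since these values form a connected open set. Therefore

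$$0=p(V)=\xi(\Phi),\qquad\text{where}\quad \xi(\cdot)=p_x(\cdot)+\sum_{l=0}^ip_l(T_{l+1}\,\cdot). \tag{4.2}$$

If $p_i\ne0$, the affine map $T_{i+1}\mapsto\xi$ is onto, because insertion of a nonzero vector maps the symmetric $(i+1)$-linear maps onto the symmetric $i$-linear maps. In that case $\xi$ cannot vanish at a noncritical jet. For if it did, we could vary $T_{i+1}$ to make $\xi=s\eta$ with $\eta$ arbitrary, divide (4.2) by $s$, and let $s\to0$. This would give $\Phi=0$ at a point of $A$.

For $i\ge1$ the choice of $T_{i+1}$ is unrestricted, so $p_i=0$. By downward induction, the orbits are tangent to all the $T_1,\dots,T_r$ directions.

For $i=0$ we have $\xi=p_x+D^tp_0$. If $p_0\neq0$, this vanishes at some $D$ with $D^ty\ne0$, unless $p_x=0$ and $p_0$ is parallel to $y$. The annihilator is a linear space, so it either lies in $\{p_0=0\}$ or is the line spanned by $(p_x,p_0)=(0,y)$. If the second case occurs at one point of an orbit, then by continuity it occurs throughout that orbit, and $\ell$ is constant there. This contradicts G2, since exact arcs from any jet in $A$ reach arbitrarily low levels. Hence the orbits are also tangent to the $y$ directions.

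Each orbit thus consists of all the noncritical jets over an immersed submanifold of $\mathbb R^k$, which we call a leaf. Suppose that no orbit is open, and choose $\theta$ in a leaf of largest dimension. The dimension is then constant near $\theta$, and Frobenius' theorem gives a chart about $\theta$ whose slices are open pieces of leaves.

Take $f(x)=x-\theta$. A solution of (2.1), stopped if it reaches $\theta$, stays in one leaf and tends to $\theta$. Its last part lies in one slice, which must be the slice of $\theta$. So the leaf of $\theta$ is all of $\mathbb R^k$, although its dimension is less than $k$. This is impossible. □

PROOF OF THEOREM 3.1. The map from the initial point and the control $c=(v,u)\in L^2$ to the endpoint of (4.1) is continuously differentiable on its open domain. Call a trajectory *regular* on an interval if the differential with respect to the control on that interval is onto. Regularity fails exactly when a nonzero solution $p(t)$ of the adjoint linearized equation satisfies

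$$p(t)\,V_i(j(t))=0\quad\text{on the interval},\qquad i=0,\dots,d. \tag{4.3}$$

See Agrachev, Barilari and Boscain (2020, Chapter 8). When $c$ is analytic, so are the functions in (4.3). Regularity on one interval then implies regularity on every interval of positive length.

Suppose that (3.1) fails. We construct a periodic solution of (2.1) in four steps.

*Step 1: a regular climb.* An open orbit is a countable union of images of maps

$$(t_1,\dots,t_n)\mapsto \exp(t_nV_{i_n})\cdots\exp(t_1V_{i_1})j.$$

By Sard's theorem, one of these has a surjective differential somewhere. Thus a piecewise constant control is regular. By approximation in $L^2$, so is a polynomial control, of degree $q$ say.

The derivatives at $t=0$ of the functions in (4.3) have the form $p(0)Y_{i,n}$. The vectors $Y_{i,n}$ are analytic in $j(0)$ and the coefficients of the control, and regularity means that they span $J$. Some determinant formed from them is therefore a nonzero analytic function on the connected set $A\times\{\text{controls of degree}\le q\}$. It is nonzero on a dense set.

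In particular, it is nonzero at some pair with $y^tD\Phi>0$ and $v(0)>0$. We obtain a short regular trajectory, with $v>0$, from a jet $j_1$ to a jet $j_0$ with $\ell(j_0)>\ell(j_1)$.

*Step 2: a closed trajectory.* By the implicit function theorem, each point of a neighborhood $N$ of $j_1$ is carried to $j_0$ by a uniformly nearby regular control. Lemma 4.2 leads from $j_0$ back into $N$. Together these give a regular closed trajectory on an interval $[0,T]$. Its level is nonconstant, and its control is piecewise continuous with $v$ bounded below by a positive constant.

The Fejér means of this control converge to it in $L^2$ and retain the lower bound on $v$. Fix a finite-dimensional space of trigonometric polynomials on which the endpoint differential is bijective. By the implicit function theorem, corrections from this space that tend to zero close the trajectories of the Fejér means. We may thus assume that the control is a trigonometric polynomial. The trajectory is now smooth, periodic and regular on every interval.

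*Step 3: removal of crossings.* Since $\dot x=v\Phi\ne0$, there is a $\delta>0$ such that no closed curve $C^1$-close to $x$ repeats a value at distinct times within $\delta$ of each other modulo $T$. For $0\le s<t\le T$ with $\delta\le t-s\le T-\delta$, consider

$$(j(0),c)\mapsto\big(j(T)-j(0),\;x(t)-x(s)\big). \tag{4.4}$$

The trajectory is regular on each of $[0,s]$, $[s,t]$ and $[t,T]$ that has positive length, and at least two of them do. So (4.4) has a surjective differential. By density and compactness, this remains true for all such $(s,t)$ when $c$ is restricted to trigonometric polynomials of one sufficiently high degree.

The nearby closed trajectories with such controls form a finite-dimensional manifold. In its product with the set of pairs $(s,t)$, the equation $x(s)=x(t)$ has codimension $k>2$. The trajectories with a crossing therefore form a null set. Choose a nearby one for which $x$ is an embedding $\Gamma$.

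*Step 4: the function.* Let $P_t$ be the polynomial of degree at most $r$ with jet $j(t)$. By (4.1), the terms of $\partial_tP_t$ cancel except for the last, so that $\partial_tP_t(x)=O(\|x-x(t)\|^r)$. Near $\Gamma$ put $F(x)=P_{\tau(x)}(x)$, where $x(\tau(x))$ is the nearest point of $\Gamma$. Then $F$ is smooth and

$$F(x)-P_t(x)=O(\|x-x(t)\|^{r+1}).$$

Hence $jF(x(t))=j(t)$. By Lemma 4.3 (i), some $f\in\mathscr R$ equals $F$ near $\Gamma$. Since $\dot x=v\,\Phi(jf(x))$ with $v>0$, a change of time makes $\Gamma$ a nonconstant periodic solution of (2.1). This contradicts G2. □

Two more lemmas are needed for Theorem 3.2.

LEMMA 4.5. *Let $W_{n+1}=W_n+an^{-1}\{H(W_n)+e_n\}$, with $H$ continuous, and assume* E1. *Let $L$ be a smooth function with values in $[0,1]$, equal to* 0 *on a nonempty open set and to* 1 *outside a bounded set. If $H^t\nabla L\le0$, then with positive probability $L(W_n)<1$ for all large $n$.*

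PROOF. The second derivatives of $L$ are bounded. On $\{L(W_n)<1\}$, Taylor's formula gives

$$E_nL(W_{n+1})\le L(W_n)+C(n^{-1}\beta_n+n^{-2}).$$

By optional stopping, given $L(W_{n_0})=0$, the probability that $L$ later takes the value 1 is at most $C\sum_{n\ge n_0}(n^{-1}\beta_n+n^{-2})$. This is less than 1 for large $n_0$. By E1 (ii), the event $L(W_{n_0})=0$ has positive probability. □

Given a tolerance $\varepsilon$, define an *$\varepsilon$-arc* as we defined an exact arc, but require only that $w$ be $C^1$ and

$$\|\dot w-G(jf(x),z)\|<\varepsilon(jf(x)). \tag{4.5}$$

For $p,q\in A\times\mathbb R^m$, write $p\to q$ if a finite, nonempty chain of $\varepsilon$-arcs leads from $p$ to $q$. This relation is transitive.

LEMMA 4.6. *Let $k\ge3$ and assume* G1. *The set $\{(p,q):p\to q\}$ is open. If $p\to p$ for some $p$, then there are an $f\in\mathscr R$ and a bias satisfying* (a) *and* (b) *of Section* 2.

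PROOF. Inequality (4.5) survives $C^1$-small changes of the path and $C^r$-small changes of the function. By perturbing each path in its interior and cutting it there, we may assume that a chain has at least two arcs, and that the two ends of each arc have different base points.

To move the start of the chain slightly, add to the first path a small affine function of time that vanishes at its other end. Then add to the first function a small polynomial, cut off away from the initial point, to produce the required jet. The end of the chain is moved in the same way. This proves openness.

Now take a closed chain, with functions $f_i$. Within distance $\rho$ of each end of its arc, replace $f_i$ by its Taylor polynomial of degree $r$, using a cutoff at scale $\rho$. The change is $O(\rho)$ in $C^r$. Consecutive functions now agree near their junction.

The jet $j(t)$ is continuous along the chain, and (4.5) holds with a uniform margin. Mollify the closed path $w$. As balls are convex, the new velocity is still within $\varepsilon(j(t))$ of $G(j(t),z(t))$, with at least half that margin. A further $C^1$-small change makes its $x$ component an embedding $\Gamma$.

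On a thin tube about $\Gamma$, let $F=f_i$ over the $i$th time interval. This function is smooth, because $\Gamma$ passes through the regions where consecutive functions agree. Its jets along $\Gamma$ are uniformly close to $j(t)$, so (4.5) holds for $F$. Lemma 4.3 (ii) now gives one $f\in\mathscr R$ and a smooth embedded periodic path $w$ satisfying (4.5).

Let $\sigma$ be the squared distance from this path in $\mathbb R^{k+m}$, and extend $\dot w$ to a smooth field $H_0$. Near the path, $H_0^t\nabla\sigma=O(\sigma)$ and $\|\nabla\sigma\|^2=4\sigma$. So $H=H_0-C\nabla\sigma$ satisfies $H^t\nabla\sigma\le0$ there if $C$ is large. For small $\delta$, the tube $\{\sigma\le2\delta\}$ avoids $\{x=\theta\}$, and $\|H-G\|<\varepsilon$ on it.

Put $b=\chi(H-G)$, where $\chi$ is a cutoff supported in this tube and equal to 1 on $\{\sigma\le\delta\}$. Then (a) holds. For (b), apply Lemma 4.5 to the field $G+b$, taking for $L$ a smooth nondecreasing function of $\sigma$ that is 0 near the path and 1 when $\sigma\ge\delta$. □

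PROOF OF THEOREM 3.2. By nonfragility and Lemma 4.6, there is a tolerance for which $p\to p$ never occurs. Decrease it so that $\varepsilon(j)$ is less than the inward normal component of $\Psi(j,\cdot)$ on $\partial Z$. Then $\varepsilon$-arcs cannot leave $Z$.

Fix $j\in A$. We claim that for some $z\in Z$,

$$(j,z)\to q\quad\text{implies}\quad\ell(q)\le\ell(j), \tag{4.6}$$

where the level of a state is that of its jet. Suppose not. Then the compact set $\{j\}\times Z$ is covered by finitely many open sets $\{p:p\to q_i\}$, with $q_i\in A\times Z$ and $\ell(q_i)>\ell(j)$. These sets cover $N\times Z$ for some neighborhood $N$ of $j$. By Lemma 4.2, each $q_i$ leads into $N\times Z$, and hence to some $q_{i'}$. As there are finitely many $q_i$, one of them leads to itself. This contradiction proves the claim.

For this $z$, let $O=\{q:(j,z)\to q\}$, an open subset of $A\times Z$. We show that, for any smooth $f$, a solution of (2.1) whose initial jet and memory lie in $O$ never exceeds level $\ell(j)$. If the solution stays in $A$, this follows from (4.6).

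In general, suppose that it exceeds that level at time $T$. This persists under small changes of the initial state and the addition of a small affine map to $f$. The critical pairs $(y,D)$ form two manifolds of codimension $k$, namely $\{y=0\}$ and $\{y\ne0,\ D^ty=0\}$. By the transversality theorem, for almost every added affine map the set $C=\{x:D^t(x)f(x)=0\}$ is countable.

The initial states whose solutions meet $C\times\mathbb R^m$ then lie in countably many locally Lipschitz images of open subsets of $\mathbb R^{m+1}$. They form a null set in $\mathbb R^{k+m}$. So some perturbed solution starts in $O$, stays in $A$, and exceeds level $\ell(j)$. This contradicts (4.6).

A solution from $(j,z)$ enters $O$ immediately, which proves (i).

For (ii), join a minimizer of $\|f\|$ in $U$ to the nearest point of $\partial U$. This segment contains a point $x\in U$ with $jf(x)\in A$ and $\|f(x)\|<\min_{\partial U}\|f\|$. Construct $O$ for $j=jf(x)$. The set

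$$\{(x',z'):x'\in U,\ (jf(x'),z')\in O\}$$

is open and nonempty. Solutions starting in it never reach $\partial U$. They remain in a compact set and so exist for all time. □

PROOF OF COROLLARY 3.3. (i) If $D^ty=0$ and $y\ne0$, replace $D$ by $D+sy\eta^t$ in (3.1), divide by $s$, and let $s\downarrow0$. This gives $\eta^t\Phi(j)\le0$ for every $\eta$, so $\Phi(j)=0$.

For the second assertion, apply Lemma 4.5 with $L=\kappa(\|f\|)$ on $U$ and $L=1$ elsewhere. Here $\kappa$ is smooth and nondecreasing, and rises from 0 to 1 on a closed interval strictly between $\min_{\bar U}\|f\|$ and $\min_{\partial U}\|f\|$.

(ii) By Theorem 3.2 (i), $\Phi$ is fragile. Use the tolerance $\varepsilon=\delta\|\Phi\|/3$, and let $f$ and $b$ be the resulting function and bias. Put $B=I$ at $\theta$, and elsewhere

$$B=I+\frac{b\Phi^t+\Phi b^t}{\|\Phi\|^2}-\frac{(b^t\Phi)\,\Phi\Phi^t}{\|\Phi\|^4}.$$

Then $B$ is continuous and symmetric, $B\Phi=\Phi+b$, and $B-I$ has operator norm at most $\delta$. The errors $B(X_n)e_n$ satisfy E1, so property (b) applies. □

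**5. Blum's class and the scale of measurement.** We close with two examples. Let $G$ satisfy the hypotheses of Theorem 3.1 or those of Theorem 3.2. In either case, every false well traps (2.1) from an open set of initial states.

First let $f(x)=\rho(\|x\|)x$, where $\rho$ is smooth, positive, and equal to 1 near 0 and near infinity. Choose $\rho$ so that $s\rho(s)$ has a strict local minimum at some $s>0$. Then $x^tf(x)>0$ for $x\ne0$, so Blum's sign condition holds. But a thin spherical shell is a false well. No rule of either kind therefore converges globally on both Blum's class and Ruppert's.

Next let $S$ be a nonsingular matrix that is not a multiple of an orthogonal matrix. For example, $S$ may change the units of one response. Choose orthonormal coordinates in which the first basis vector is not an eigenvector of $S^tS$, and put

$$F(x)=(1+x_1^2,x_2,\dots,x_k)^t.$$

Then $\|F\|$ has a strict local minimum at 0, while the jet of $SF$ at 0 is noncritical. By Lemma 4.1 there is an $f$, equal to $F$ near 0, with $Sf\in\mathscr R$. The rule converges globally for $Sf$ and is trapped for $f$.

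The Newton-Raphson direction $-D^{-1}f$, where it is defined, is unchanged when $f$ is replaced by $Sf$. The second example shows that no rule covered by our theorems can share this invariance. For these rules, the dependence of (1.1) on a particular norm cannot be removed without losing global convergence on Ruppert's class.

Our results have three limitations. They do not cover $k\le2$, where a circuit cannot in general be freed of crossings; for $k=3$, the adjustment of the knot type is why Theorem 3.1 is not asserted. With memory, trapping in a false well is proved for the differential equation, and we make no claim about escape by means of the noise. Finally, (1.3) excludes rules that change with $n$, and E1 excludes the larger noise used for annealing by Gelfand and Mitter (1991) and Maryak and Chin (2001).
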